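# A Short Proof of the Completeness of PRISM by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planners for Gaussian beliefs under actuator and obstacle chance constraints seldom have finite-time guarantees. Rose, Jewison and How gave one for their planner PRISM. It concerns controllable linear systems that can rest at any position, with stationary start and goal means in a connected tightened free space. The initial covariance must have an isotropic upper bound that can be reduced inside a free ball, and the goal covariance must not be too small. We give a short, self-contained proof of this guarantee. Averaging two covariance trajectories shows that covariance shrinking terminates, and averaging the time shifts of one unconstrained maneuver shows that every roadmap edge exists. We read PRISM's subroutines as the original proof does, and we fix one choice left open there: the separating hyperplanes around the start pass through the nearest obstacle points. An example shows that the guarantee fails if these hyperplanes may be chosen arbitrarily.

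## I. Introduction

A robot with noisy dynamics has to control both where it is and how uncertain it is. The two tasks share the same actuators and the same clearance from obstacles, so it is hard to tell whether one belief can be reached from another. Belief roadmaps such as FIRM [2] and CS-BRM [3] establish reachability between sampled nodes, and their coverage therefore depends on the samples.

PRISM [1] avoids sampling. It shrinks the covariance in place and then moves the mean through a graph of convex sets. The main result of [1] is that this procedure is complete [1, Thms. VII.1 and VII.2]. The proof there, the only one known to us, has three parts:

- The covariance descends through a sequence of levels, each with its own policy.
- The mean moves by a chain of small transfers, bounded using the inverse controllability Gramian.
- A convex cover of the free space is made to overlap by inscribing additional polytopes in balls.

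The deterministic part of the problem has an earlier history. Chaining small transfers between equilibria is known as the staircase method (see, e.g., [4]). Danielson et al. [5, Thm. 1] prove reachability across overlapping polytopes by covering a path of equilibria with local reachable sets. Castroviejo-Fernandez and Kolmanovsky [6] cross unions of polytopes with a reference governor. Neither [5] nor [6] treats the covariance.

This paper reproves the completeness theorems of [1] using only that averages of trajectories are trajectories, together with elementary geometry. The standing conventions are in Sections II and III, and our reading of the subroutines is in Section V. The contributions are:

1. A proof that shrinking terminates, which interpolates between the two covariance trajectories supplied by the hypotheses. It replaces [1, Cor. IV.3], which Section VII shows to be false.
2. A construction of constrained mean trajectories by a single moving average, with no Gramian estimates and no staircase.
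3. An explicit cover of the open free space by interiors of polytopes, for which overlap is automatic. Plain connectedness then replaces the tube assumption of [1].

The tools are not new. Averaging time shifts is the mechanism behind input shaping [7] and FIR trajectory generation [8]. Selecting one face of each obstacle is the disjunctive description of free space used in [9], and nearest-point hyperplanes are used in IRIS [10]. The semidefinite form of covariance steering comes from [11], and comparisons like Lemma III.1 appear in [1] and [12]. The planner, and the idea of descending by $\delta$ per round, belong to [1].

## II. Problem Statement

### A. Notation and Mathematical Preliminaries

We write $\mathbb B(y,r)$ for a closed Euclidean ball, $\oplus$ for Minkowski addition, $\dagger$ for the pseudoinverse, and $[N]=\{1,\dots,N\}$. A polytope is given by finitely many inequalities $a^Ty\le b$ with $\|a\|=1$.

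Fix a risk $\epsilon\in(0,1/2)$ and let $\kappa=\Phi^{-1}(1-\epsilon)$ be the corresponding standard normal quantile. For $V\succeq0$ put
$$E(V)=\kappa V^{1/2}\,\mathbb B(0,1).$$
This ellipsoid has support function $\kappa\sqrt{a^TVa}$. Hence $\mathcal N(y,V)$ satisfies the chance constraint $a^Ty+\kappa\sqrt{a^TVa}\le b$ for every inequality of a polytope $Q$ exactly when $y+E(V)\subseteq Q$. Also, $V'\preceq V$ implies $E(V')\subseteq E(V)$.

### B. Problem

The system is $x_{k+1}=Ax_k+Bu_k+Dw_k$, with $x_k\in\mathbb R^n$ and independent standard Gaussian noise $w_k$. The state splits into a position $Px\in\mathbb R^p$ and remaining coordinates $Sx\in\mathbb R^{n-p}$. The position, the remaining coordinates and the control are constrained to polytopes $\mathcal X_p$, $\mathcal X_s$ and $\mathcal U$. The obstacle set $\mathcal P\subseteq\mathbb R^p$ is a finite union of nonempty polytopes. The task is to steer $\mathcal I=\mathcal N(\mu_{\mathcal I},\Sigma_{\mathcal I})$ to $\mathcal G=\mathcal N(\mu_{\mathcal G},\Sigma_{\mathcal G})$.

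PRISM has a horizon $N$ and a margin $\delta>0$. We make explicit three conventions on which [1] also relies.

- A state is *stationary*, meaning $Ax=x$, if and only if $Sx=0$. The "if" direction is used in [1] to place stationary nodes at arbitrary positions.
- Every inequality of $\mathcal X_s$ and $\mathcal U$ has $b\ge\delta$, so the tightened bounds $b-\delta$ are nonnegative.
- Feasible convex subproblems are solved exactly in finite time. In particular, their finite optimal values are attained.

Sections III and IV treat the covariance, and Section V describes the planner. Section VI states the theorems, and Section VII gives the example. The lemmas and theorems are proved in the Appendix.

## III. Covariance Steering Preliminaries

Under the feedback law $u_k=v_k+K_k(x_k-\mu_k)$, the mean and covariance evolve by
$$\mu_{k+1}=A\mu_k+Bv_k,\tag{1}$$
$$\Sigma_{k+1}=(A+BK_k)\Sigma_k(A+BK_k)^T+DD^T.\tag{2}$$

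A polytope is *safe* if it lies in $\mathcal X_p$ and a hyperplane separates it from each obstacle. Touching is allowed, as it must be for the exact cover by closed polytopes used in [1].

**Definition III.1 (Soundness).** A *sound path* from $\mathcal I$ to $\mathcal G$ is a finite solution of (1)–(2) that starts at $(\mu_{\mathcal I},\Sigma_{\mathcal I})$, ends with mean $\mu_{\mathcal G}$ and covariance $\preceq\Sigma_{\mathcal G}$, and at each step satisfies
$$P\mu_k+E(P\Sigma_kP^T)\subseteq Q_k,\qquad S\mu_k+E(S\Sigma_kS^T)\subseteq\mathcal X_s,\qquad v_k+E(K_k\Sigma_kK_k^T)\subseteq\mathcal U$$
for some safe polytope $Q_k$.

The covariance programs that we need share the following constraints.

**Definition III.2 (Block).** A *block* is a tuple $(\Sigma_{1:N},U_{1:N-1},Y_{1:N-1})$ such that, for all $k$,
$$Z_k:=\begin{bmatrix}\Sigma_k&U_k^T\\U_k&Y_k\end{bmatrix}\succeq0,\qquad \Sigma_{k+1}=[A\ \ B]\,Z_k\,[A\ \ B]^T+DD^T,\tag{3}$$
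$$E(S\Sigma_kS^T)\oplus\mathbb B(0,\delta)\subseteq\mathcal X_s,\qquad E(Y_k)\oplus\mathbb B(0,\delta)\subseteq\mathcal U.\tag{4}$$
Its *gains* are $K_k=U_k\Sigma_k^\dagger$. It *fits* a polytope $Q$ at $q\in Q$ if $q+E(P\Sigma_kP^T)\subseteq Q$ for all $k\in[N]$.

Written out face by face, (4) and the fitting condition are
$$\kappa^2a^TS\Sigma_kS^Ta\le(b-\delta)^2,\qquad \kappa^2a^TY_ka\le(b-\delta)^2,\qquad \kappa^2a^TP\Sigma_kP^Ta\le(b-a^Tq)^2.$$
These are the constraints of [1, Probs. IV.1 and IV.2]. They are linear, so the blocks that fit $Q$ at $q$ form a convex set.

**Lemma III.1.** *Propagate any $0\preceq\Sigma_1'\preceq\Sigma_1$ by (2), using the gains of a block. Then*
$$\Sigma_k'\preceq\Sigma_k\quad\text{and}\quad K_k\Sigma_k'K_k^T\preceq K_k\Sigma_kK_k^T\preceq Y_k$$
*for all $k$. The matrices $(\Sigma_k',\,K_k\Sigma_k',\,K_k\Sigma_k'K_k^T)$ form a block that fits wherever the original one does.*

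## IV. Reachability of the State Covariance

A *certificate of level $c$* is a block with $\Sigma_1=cI$ and $\Sigma_N\preceq(c-\delta)I$. In the language of [1], it shows that $cI$ is $\delta$-strictly shrinkable. PRISM presupposes that some certificate exists.

Let $c_1$ and $c_2$ be the least and greatest levels, written $c_{1,\delta}^{(N)}$ and $c_{2,\delta}^{(N)}$ in [1]. For a level $c$, let $r^\star(c)$ be the least $r$ for which some certificate of level $c$ has $P\Sigma_kP^T\preceq rI$ for all $k$.

Given a polytope $Q$, a position $q\in Q$ and a covariance $\Sigma$, PRISM runs the following loop.

> **Shrinking loop.** While $\lambda_{\max}(\Sigma)>c_1$: among the blocks with $\Sigma_1=\Sigma$ that fit $Q$ at $q$, select one minimizing $\lambda_{\max}(\Sigma_N)$, record its gains, and set $\Sigma\leftarrow\Sigma_N$.

**Lemma IV.1.** *Suppose that a certificate of level $c_1$ and a certificate of level $c$ both fit $Q$ at $q$. Starting from any covariance $\Sigma\preceq cI$, every round of the loop is feasible, and the loop ends within $\lceil(c-c_1)/\delta\rceil$ rounds.*

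## V. PRISM Global Planner

### A. Offline Graph Construction

PRISM computes a certificate of level $c_1$ that attains $r^\star(c_1)$. We call it the *holding certificate* and write $\bar\Sigma_k$ and $\bar K_k$ for its covariances and gains. The tightened sets of [1, Alg. 1] are
$$\begin{aligned}
\mathcal X_p^-&=\{y:\ y+E(P\bar\Sigma_kP^T)\subseteq\mathcal X_p\ \text{ for all }k\},\\
\mathcal X_s^-&=\{s:\ s+E(S\bar\Sigma_kS^T)\subseteq\mathcal X_s\ \text{ for all }k\},\\
\mathcal U^-&=\{v:\ v+E(\bar K_k\bar\Sigma_k\bar K_k^T)\subseteq\mathcal U\ \text{ for all }k\}.
\end{aligned}$$
By (4) and Lemma III.1, both $\mathcal X_s^-$ and $\mathcal U^-$ contain $\mathbb B(0,\delta)$.

Let $\rho=\kappa\sqrt{r^\star(c_1)}$. Replacing $b$ by $b+\rho$ in every obstacle inequality gives the inflated obstacle set $\mathcal P^+$. Put
$$\Omega=\operatorname{Int}(\mathcal X_p^-\setminus\mathcal P^+)=\operatorname{Int}(\mathcal X_p^-)\setminus\mathcal P^+.$$

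A *decomposition* is a finite family of polytopes, called *cells*, whose interiors are nonempty and have union $\Omega$. Two cells *overlap* if their interiors meet.

**Lemma V.1.** *A decomposition exists. In any decomposition, two cells whose interiors meet the same connected component of $\Omega$ are joined by a chain of overlapping cells.*

Call a solution of (1) *admissible* if $S\mu_k\in\mathcal X_s^-$ and $v_k\in\mathcal U^-$ throughout.

**Lemma V.2.** *Let $(A,B)$ be controllable, and let $\mu,\mu'$ be stationary states with positions in the interior of a polytope $C$. For every sufficiently large $T$, there is an admissible trajectory from $\mu_1=\mu$ to $\mu_T=\mu'$ with all positions in $C$.*

An *edge* joins two stationary states whose positions are interior to overlapping cells $C$ and $C'$, which may be equal. For $t=1,2,\dots$ and $T=t(N-1)+1$, PRISM looks for an admissible trajectory of $2T-1$ states between them, with its first $T$ positions in $C$ and its last $T$ positions in $C'$. At the first feasible $t$, it takes a trajectory of least control effort and attaches $2t$ copies of the holding gains [1, Alg. 2].

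The roadmap has one stationary node positioned in the interior of each cell (at the centroid in [1]). It has an edge for each ordered pair of overlapping cells.

### B. Online Planning

Let $q=P\mu_{\mathcal I}$. For a stationary start, PRISM proceeds as follows [1, Alg. 4].

1. It forms a safe polytope around $q$. With $o_j$ the point of the $j$-th obstacle nearest to $q$, we take
$$Q_{\mathcal I}=\mathcal X_p\cap\bigcap_j\{y:(o_j-q)^T(y-o_j)\le0\}.\tag{5}$$
2. It tests whether $\mathbb B(q,\kappa\sqrt{r^\star(c)})\subseteq Q_{\mathcal I}$ for some level $c\ge\lambda_{\max}(\Sigma_{\mathcal I})$. If so, it runs the shrinking loop from $\Sigma_{\mathcal I}$ in $Q_{\mathcal I}$ at $q$, with $v_k=0$.
3. It selects cells containing the start and goal positions in their interiors, connects $\mu_{\mathcal I}$ and $\mu_{\mathcal G}$ to the corresponding nodes by edges, and searches the roadmap.

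This description settles three points in the pseudocode of [1].

- **Cells.** The original proof takes each query position in $\Omega$ to be interior to some cell. We have built this into the definition of a decomposition, and any decomposition may be used.
- **The test.** The pseudocode evaluates $r^\star$ at $\lambda_{\max}(\Sigma_{\mathcal I})$, where it need not be defined. The original proof enters the loop using the level $c$ from the hypothesis, and Step 2 does the same. One semidefinite program finds the best such level.
- **The safe polytope.** The original proof uses unspecified separating hyperplanes, and (5) is our choice of them. Section VII shows that the choice cannot be left arbitrary.

PRISM also has a fallback maneuver for queries that fail the test, and a local optimizer that runs after a path has been found. Neither enters the completeness proof, here or in [1].

### C. Planning Without Position Constraints

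If $\mathcal X_p=\mathbb R^p$ and $\mathcal P=\emptyset$, PRISM runs the loop with $Q=\mathbb R^p$. It then computes a single edge, within a polytope that contains both query positions in its interior.

## VI. Theoretical Results

The following theorems are stated under the conventions of Sections II and III, for PRISM as described in Section V.

**Theorem VI.1 (Completeness without obstacles).** *Suppose there are no obstacles or position constraints. Let $(A,B)$ be controllable, let $\mu_{\mathcal I}$ and $\mu_{\mathcal G}$ be stationary, and let $\Sigma_{\mathcal I}\preceq c_2I$ and $\Sigma_{\mathcal G}\succeq c_1I$. Then PRISM finds a sound path from $\mathcal I$ to $\mathcal G$ in finite time.*

**Theorem VI.2 (Completeness with obstacles).** *Let $(A,B)$ be controllable, and let $\mu_{\mathcal I}$ and $\mu_{\mathcal G}$ be stationary, with positions in the same connected component of $\Omega$. Suppose that $\Sigma_{\mathcal G}\succeq c_1I$, and that $\Sigma_{\mathcal I}\preceq cI$ for a level $c$ satisfying*
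$$\mathbb B(P\mu_{\mathcal I},d)\subseteq\mathcal X_p\setminus\mathcal P,\qquad d=\kappa\sqrt{r^\star(c)}.$$
*Then PRISM finds a sound path from $\mathcal I$ to $\mathcal G$ in finite time.*

Theorem VI.2 covers every query allowed in [1, Thm. VII.2]. There, both positions lie in $\Omega$, and $\mathcal X_p^-\setminus\mathcal P^+=\mathcal S^-\oplus\mathbb B(0,\epsilon_p)$ for a connected set $\mathcal S^-$ and some $\epsilon_p>0$. The open connected set $\mathcal S^-\oplus\operatorname{Int}\mathbb B(0,\epsilon_p)$ is then a dense subset of $\Omega$, so $\Omega$ is connected.

## VII. Example

This section is not needed for the proofs. It explains why the choice of $Q_{\mathcal I}$ matters.

According to [1, Cor. IV.3], the covariance $cI$ can be reduced below $c_1I$ inside any polytope containing $\mathbb B(q,\kappa\sqrt{r^\star(c)})$. However, a lower level can require more room than a higher one. Take $N=3$, $\delta=0.01$, and the controllable system
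$$y_{k+1}=y_k+u_k,\qquad s_{k+1}=\tfrac12s_k+\tfrac1{1000}u_k+w_k,$$
with position $y$, zero mean and $\operatorname{Var}w_k=1$. Let $\mathcal U$ and $\mathcal X_s$ be intervals large enough that the second moments of the following two maneuvers satisfy (4).

- From $\Sigma_1=1.26I$, choose $u_1$ and $u_2$ linear in $x_1$ so as to cancel the contribution of $x_1$ to $x_3$. Then $\Sigma_3=\operatorname{diag}(0,1.25)$, so $c_1\le1.26$.
- From $\Sigma_1=2I$, choose $u_1=-y_1$ and $u_2=0$. Then $y_2=y_3=0$ and $\operatorname{Var}s_3<1.4$. Thus $2$ is a level and $r^\star(2)=2$.

Now start from $2I$ and impose the face $y\le\kappa\sqrt2$, which forces $\operatorname{Var}y_k\le2$ for all $k$. Write $\sigma$ for standard deviation. Since $u_k=y_{k+1}-y_k$, we have $\sigma(u_k)\le2\sqrt2<3$. If $\sigma(s_k)\ge1.14$, it follows that
$$\operatorname{Var}s_{k+1}\ge(0.57-0.003)^2+1>1.14^2.$$
By induction, $\operatorname{Var}s_k\ge1.14^2>1.26\ge c_1$ for all $k$. This contradicts the corollary.

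For large $L$, take $\mathcal X_p=[-L,2L]$, $\mathcal P=[L,2L]$, $\mathcal I=\mathcal N(0,2I)$ and $\mathcal G=\mathcal N(0,c_1I)$. All hypotheses of [1, Thm. VII.2] hold. The hyperplane $y=\kappa\sqrt2$ separates the starting ball from the obstacle, but with that hyperplane the loop never succeeds. The polytope (5) avoids this failure because it also has room for the holding certificate.

## VIII. Conclusion

Under the stated hypotheses, the completeness of PRISM follows from two averages and an open cover. The hypotheses place two certificates safely at the start, and their convex combinations handle every level in between. A moving average turns an unconstrained transfer into an admissible one, and connectedness joins the resulting edges into a path.

## Appendix

**Proof of Lemma III.1.** Since $Z_k\succeq0$, the Schur complement criterion gives $K_k\Sigma_k=U_k$ and $K_k\Sigma_kK_k^T\preceq Y_k$. So if $\Sigma_k'\preceq\Sigma_k$, then
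$$Z_k':=\begin{bmatrix}I\\K_k\end{bmatrix}\Sigma_k'\begin{bmatrix}I\\K_k\end{bmatrix}^T\preceq\begin{bmatrix}I\\K_k\end{bmatrix}\Sigma_k\begin{bmatrix}I\\K_k\end{bmatrix}^T\preceq Z_k.$$
Recursion (2) for $\Sigma'$ is recursion (3) for $Z'$, so $\Sigma_{k+1}'\preceq\Sigma_{k+1}$. Induction gives the inequalities. Monotonicity of $E$ then preserves (4) and the fitting condition. ∎

**Proof of Lemma IV.1.** Suppose a round begins with $\lambda=\lambda_{\max}(\Sigma)\in(c_1,c]$, and write $\lambda=\theta c+(1-\theta)c_1$. The same convex combination of the two certificates is a certificate of level $\lambda$ that fits $Q$ at $q$. Apply its gains to $\Sigma\preceq\lambda I$. By Lemma III.1, this gives a feasible block for the round, with final covariance $\preceq(\lambda-\delta)I$. Hence each round lowers $\lambda_{\max}(\Sigma)$ by at least $\delta$. ∎

**Proof of Lemma V.1.** For each way of choosing one inequality $a_j^Ty\le b_j$ from every obstacle $j$, form the polytope
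$$\mathcal X_p^-\cap\bigcap_j\{y:a_j^Ty\ge b_j+\rho\}.$$
A point avoids $\mathcal P^+$ exactly when it violates some inflated inequality of every obstacle. So the interiors of these polytopes have union $\Omega$, and those with nonempty interior form a decomposition.

Now fix a cell in any decomposition. Take the union of the interiors of the cells chained to it, and the union of the interiors of all other cells. These are disjoint open sets covering $\Omega$, so no component of $\Omega$ meets both. ∎

**Proof of Lemma V.2.** By controllability, some inputs $\eta_1,\dots,\eta_n$ take $\xi_1=\mu$ to $\xi_{n+1}=\mu'$ when the constraints are ignored. Extend this maneuver by resting before and after it. This gives a solution $z_k=(\xi_k,\eta_k)$ of (1) for all $k\in\mathbb Z$, equal to $(\mu,0)$ for $k\le0$ and to $(\mu',0)$ for $k>n$. For $L=T-n\ge1$, set
$$(\mu_k,v_k)=\frac1L\sum_{j=0}^{L-1}z_{k-j}.$$
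By linearity and time invariance this also solves (1), and it has $\mu_1=\mu$ and $\mu_T=\mu'$.

In each average, only the terms $z_1,\dots,z_n$ can differ from both $(\mu,0)$ and $(\mu',0)$. Replacing them by $z_0$ shows that $(\mu_k,v_k)$ lies within
$$\frac1L\sum_{i=1}^n\|z_i-z_0\|$$
of the segment from $(\mu,0)$ to $(\mu',0)$. This segment is a compact subset of the open set
$$\{(x,v):\ Px\in\operatorname{Int}C,\ \|Sx\|<\delta,\ \|v\|<\delta\}.$$
For all large $L$, the whole trajectory therefore lies in this set. It is admissible because $\mathcal X_s^-$ and $\mathcal U^-$ contain $\mathbb B(0,\delta)$. ∎

**Proof of Theorems VI.1 and VI.2.** Consider Theorem VI.2 first. The definitions of $\mathcal P^+$, $\mathcal X_p^-$ and $\rho$ give
$$\mathbb B(y,\rho)\cap\mathcal P=\emptyset\qquad\text{for }y\in\Omega,\tag{6}$$
$$y+E(P\bar\Sigma_kP^T)\subseteq\mathcal X_p\cap\mathbb B(y,\rho)\qquad\text{for }y\in\mathcal X_p^-,\ k\in[N].\tag{7}$$

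*The loop ends.* Each half-space in (5) contains every ball about $q$ that misses $\mathcal P$. In particular $\mathbb B(q,d)\subseteq Q_{\mathcal I}$. So the test passes, and a certificate attaining $r^\star(c)$ fits $Q_{\mathcal I}$ at $q$. By (6) and (7) with $y=q$, the holding certificate fits there too. Lemma IV.1 now applies.

*The search succeeds.* For an edge between cells $C$ and $C'$, choose a stationary state with position in $\operatorname{Int}C\cap\operatorname{Int}C'$. Apply Lemma V.2 in $C$ to reach this state, and in $C'$ to leave it. This shows that the edge problem is feasible for all large $t$. Hence each of the finitely many edge computations ends. By Lemma V.1, the graph search then connects the start to the goal.

*The path is sound.* Propagate $\Sigma_{\mathcal I}$ through the returned gains, and apply Lemma III.1 to one block at a time.

During the loop, the state and control covariances are bounded by those of the selected blocks. These blocks satisfy (4) and fit $Q_{\mathcal I}$ at $q$, while $P\mu_k=q$, $S\mu_k=0$ and $v_k=0$. So all constraints hold there, and the loop ends with covariance $\preceq c_1I$.

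Since $\bar\Sigma_N\preceq c_1I=\bar\Sigma_1$, every later copy of the holding gains has state and control covariances bounded by $\bar\Sigma_k$ and $\bar K_k\bar\Sigma_k\bar K_k^T$. The final covariance is thus $\preceq c_1I\preceq\Sigma_{\mathcal G}$, and admissibility gives the constraints for $\mathcal X_s$ and $\mathcal U$.

For the position constraint on an edge, let $C$ be the current cell, or the intersection of the two cells at the middle step. By (6), the convex set $\operatorname{Int}C\oplus\mathbb B(0,\rho)$ misses each obstacle, so a hyperplane separates it from each. Intersecting $\mathcal X_p$ with the corresponding closed half-spaces gives a safe polytope containing $\mathcal X_p\cap(C\oplus\mathbb B(0,\rho))$. Since $C\subseteq\mathcal X_p^-$, this polytope contains the position ellipsoid by (7). This proves Theorem VI.2.

For Theorem VI.1, take $c=c_2$, or any level above $\lambda_{\max}(\Sigma_{\mathcal I})$ if the levels are unbounded. The same argument applies with $Q_{\mathcal I}=\Omega=\mathbb R^p$ and a single edge in place of the search. ∎
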